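# Lifted Rank-Width and the Degree of Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference runs in time polynomial in the domain size, and decomposition trees bound the degree of this polynomial from above. In the propositional case there is also a converse: large treewidth makes every algorithm slow. We prove a quantitative converse for lifted inference. Fix any finite set of positive potentials of arity at most $r$, and consider the parfactor models over unary random variables that use these potentials, with soft evidence on the objects. We define the *lifted rank-width* $w$ of such a model. Assuming the Exponential Time Hypothesis, we show that for **every** model the best degree achievable by any exact algorithm is $\Omega(w^{1/(r^2(r-1))})$ and $O(w+1)$. For pairwise models the lower bound is $\Omega(w^{1/4})$. The main tool is an unconditional structure theorem that takes the place of the grid theorem for rank-width and has polynomial bounds.

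## 1 Introduction

Lifted inference [21] treats interchangeable objects as a group. For many relational models it runs in time polynomial in the domain size [17, 23], although for some it cannot, under standard assumptions [2]. Whether a polynomial algorithm is usable depends on its degree, so one would like to read the best possible degree from the model.

For propositional models, treewidth serves this purpose. It bounds the cost of variable elimination, and under standard assumptions no other algorithm avoids a similar cost [5, 16]. Taghipour, Davis and Blockeel [22] asked for a lifted counterpart. They introduced first-order decomposition trees (FO-dtrees) and bounded the degree of lifted variable elimination in terms of the counting variables in a cluster. Zheng et al. [25] recently bounded the degree for two-variable models by merging counts that look alike from across a cut. Related algorithms handle relational evidence of small Boolean rank [24] or small treewidth [15].

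However, all these widths give only upper bounds. They leave open that some model of enormous width has a fast algorithm of another kind. The propositional lower bounds do not apply, because they choose a separate potential for each edge, whereas a relational model shares its potentials. Lower bounds for clique-width [9] concern specially constructed graphs. One could try a grid theorem, but while the grid theorem for treewidth has polynomial bounds [6], we know of no such bound for rank-width [11], even for graphs.

This paper gives a width that determines the degree of each individual model up to a polynomial. First, we define lifted rank-width and show that the degree is at most linear in it. This part adapts standard dynamic programming. Second, we relate the width of a model of any arity to the rank-width of one matrix. Third, we prove that polynomially large rank-width forces a *switch*, a structure that can apply an arbitrary linear map to data held at many terminals. This is the main new step. Fourth, we show that a switch makes inference hard with the model's own potentials and without changing its parfactors. Theorem 5 combines these results.

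## 2 Background

As in [22], *logvar* means logical variable and *randvar* means random variable. We write $[k]=\{1,\dots,k\}$, and $M[I,I']$ for the submatrix of $M$ with rows $I$ and columns $I'$.

### 2.1 Parfactor models

Fix integers $q,r\ge2$ and a finite set $\Phi$ of *potentials*. Each is a function $[q]^k\to\mathbb Q_{>0}$ with $1\le k\le r$.

A *model* $G$ over $\Phi$ has a finite set $V$ of *populations*. Population $v$ has its own domain of $n_v$ objects, and a parametrized randvar (PRV) $P_v(X)$, which stands for one randvar with range $[q]$ per object. The model is a set of *parfactors*
$$\phi\big(P_{v_1}(X_1),\dots,P_{v_k}(X_k)\big),\qquad \phi\in\Phi,$$
each identified by $\phi$ and $(v_1,\dots,v_k)$. Populations may repeat within a parfactor. A parfactor contributes one ground factor for each substitution of distinct objects for its logvars.

Several PRVs on the same logvar can be merged into one. Problems of this form, with 1-logvar PRVs, are the ones that a liftable FO-dtree solves by counting.

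**Example 1.** Let $H$ be a graph on $V$ and let $q=2$. Let $\phi(1,1)=2$, and $\phi=1$ elsewhere. Take one parfactor $\phi(P_u(X),P_v(Y))$ for each edge $uv$. This is a smokers model with observed friendships: people fall into groups, and $H$ says which groups are friends.

### 2.2 Inference

An instance gives the domains and, for each object $o$, *soft evidence* $\lambda_o\in\mathbb Q_{\ge0}^q$, as in [4]. The task is to compute the partition function
$$\sum_\sigma\ \prod_o\lambda_o(\sigma_o)\prod_{\text{ground factors }f}f(\sigma),$$
where $\sigma$ ranges over assignments to all randvars. We write $n$ for the bit length of the instance, so $\sum_v n_v\le n$.

**Definition 1 (Degree).** The *degree* $\deg(G)$ is the infimum of all $d\ge1$ such that some deterministic algorithm computes the partition function of $G$ in time $O(n^d)$.

The algorithm may be designed for $G$ alone. A marginal is a ratio of two partition functions, and the chain rule recovers a partition function from at most $n$ marginals. Our bounds therefore hold for marginals too, with other constants.

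The Exponential Time Hypothesis (ETH) [12] implies the following, which is all we use [7]. There is an $\varepsilon>0$ such that 3-colourability of $\nu$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\varepsilon\nu})$.

**Constants.** From here on, $C$ and $\gamma$ denote positive constants that depend only on $\Phi$, $q$ and $r$. They may change from line to line. Factors hidden by $O(\cdot)$ may also depend on $G$.

## 3 Lifted rank-width

In this section, we measure how many numbers one part of a model must tell the other.

### 3.1 Structure

Let $h_{v,a}$ be the number of objects of population $v$ in state $a$. Let $\mathcal P$ be the set of primes that divide a numerator or denominator of a value of a potential in $\Phi$. The product of all ground factors depends only on the counts $h$, and equals
$$\mathrm{wt}(h)=\prod_{p\in\mathcal P}p^{E_p(h)}.$$
Each $E_p$ is an integer polynomial of degree at most $r$ without constant term. Indeed, the number of groundings of a parfactor with prescribed states is a product of falling factorials of counts.

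For fixed domain sizes, substitute $h_{v,q}=n_v-\sum_{a<q}h_{v,a}$. We call the remaining counts *free*. For $U\subseteq V$, define a matrix $M_p(U)$ as follows. Its rows are the nonconstant monomials in the free counts of $U$, and its columns are those of $V\setminus U$. Each entry is the coefficient in $E_p$ of the product of the two monomials.

A *decomposition tree* on a set is a rooted binary tree whose leaves are the elements of that set. We identify each node with the set of leaves below it.

**Definition 2 (Lifted rank-width).** The *lifted rank* of $U$ is the maximum of $\sum_p\operatorname{rank}M_p(U)$ over all domain sizes. The *lifted rank-width* $w(G)$ is the minimum, over decomposition trees on $V$, of the largest lifted rank of a node.

**Example 2.** In Example 1, $E_2=\sum_{uv\in H}h_{u,1}h_{v,1}$. The lifted rank of $U$ is the rational rank of the adjacency matrix between $U$ and $V\setminus U$. So $w(G)$ is the $\mathbb Q$-rank-width of $H$ [19]. If $H$ is complete, eliminating one histogram involves all the others. Yet $w(G)=1$, because only the total number of smokers has to cross a cut.

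### 3.2 Properties

**Theorem 1.** *Every model $G$ over $\Phi$ satisfies $\deg(G)\le C\,(w(G)+1)$.*

*Proof sketch.* Work bottom-up, and merge histograms that interact in the same way with the outside, as in [19, 25]. Appendix A gives the full proof. $\square$

**The interaction matrix.** A *port* is a triple $(v,a,b)$ with $v\in V$ and $1\le a<b\le q$. It stands for moving an object of $v$ from state $b$ to state $a$. Let $\Omega$ be the set of ports. Let $J:\mathbb Z^\Omega\to\mathbb Z^{V\times[q]}$ send the unit vector of $(v,a,b)$ to $e_{v,a}-e_{v,b}$.

**Definition 3 (Interaction matrix).** With one new variable $\theta_p$ for each $p\in\mathcal P$, and $\xi=(h,\theta)$, the *interaction matrix* of $G$ is
$$A(\xi)=\sum_p\theta_p\,J^{\mathsf T}\,\nabla^2E_p(h)\,J .$$
For $Z\subseteq\Omega$, let $\rho(Z)$ be the rank of $A[Z,\Omega\setminus Z]$ over $\mathbb Q(\xi)$. The *rank-width* $\mathrm{rw}(A)$ is the minimum, over decomposition trees on $\Omega$, of the largest value of $\rho$ at a node.

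The matrix $A$ is symmetric. Its entries are integer polynomials, linear in $\theta$ and of degree at most $r-2$ in $h$. *Their coefficients have absolute value at most $C$.* This is because a monomial of $E_p(h)$ arises only from parfactors with exactly the same set of populations as the monomial, and there are at most $|\Phi|r^r$ of those.

**Theorem 2.** *Every model $G$ over $\Phi$ satisfies $w(G)\le C\,\mathrm{rw}(A)^{r^2/4}$.*

*Proof sketch.* A tree on ports can be turned into a tree on populations at a loss of a factor four. The rank of $M_p(U)$ is then bounded by a polynomial in the rank of the mixed second derivatives. Appendix B gives the full proof. $\square$

## 4 Switches

**What does large width provide?** Think of each port as a processor that holds $c$ numbers and can combine them freely. The processors communicate only by multiplying a vector by $A(\xi)$, which takes one number from each port and returns one. We ask whether $2c$ such linear constraints can move $ct$ numbers arbitrarily among $t$ terminals.

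A rational matrix indexed by $\Omega\times[c]$ is *local* if it has no nonzero entries between different ports. It thus consists of one $c\times c$ block per port.

**Definition 4 (Switch).** A *network with $c$ layers* is an invertible matrix
$$N=\big(A(\xi_1)\oplus\dots\oplus A(\xi_c)\big)+L,$$
where the $\xi_l$ are integer points and $L$ is local. A *$t$-switch* consists of a set $S$ of $t$ ports and two networks $N,N'$ with the same number $c$ of layers, with the following property. For every rational matrix $B$ indexed by $S\times[c]$, there is a local $D$ with
$$\big(N'^{-1}DN^{-1}\big)\big[S\times[c],\,S\times[c]\big]=B .$$

The number $c$ is unrestricted. It will cancel from the lower bound, because the amount of data and the cost are both proportional to it. We may replace $c$ by any multiple: take direct sums of copies of $N$ and of $N'$, and choose $D$ block by block.

**Theorem 3.** *Let $t\ge1$ be an integer. If $\mathrm{rw}(A)\ge C\,t^{4(r-1)}$, then $A$ has a $t$-switch.*

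*Proof sketch.* The min-max theorem for noncommutative rank gives either a switch or an obstruction. From the obstruction we extract rational labels $\alpha_\omega$ on a large set of ports, such that the matrix with entries $A_{\omega'\omega}(\alpha_\omega-\alpha_{\omega'})$ has small rank. This is low displacement rank [14]. Cauchy matrices have it, so it does not by itself give a small cut. We then cut along an $\ell$-adic ball of labels, for a prime $\ell$ of polynomial size. The cut has small rank modulo $\ell$. Since $A$ has bounded coefficients, it also has small rank over the rationals. Appendix C gives the full proof. $\square$

Conversely, a $t$-switch with $t\ge2$ forces $\mathrm{rw}(A)\ge t/6$. Every tree has a node $Z$ with at least $t/3$ terminals on each side. An off-diagonal block of an inverse has the same rank as the corresponding block of the matrix. So $N'^{-1}DN^{-1}$ has rank at most $2c\rho(Z)$ across this cut, while $B$ can have rank at least $ct/3$ there. Switches therefore characterize rank-width up to a polynomial.

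## 5 Hardness based on switches

In this section, we show that an inference algorithm can be made to operate a switch. We control only the domain sizes and the evidence.

**Theorem 4.** *Assume ETH. If the interaction matrix of $G$ has a $t$-switch, then $\deg(G)\ge\gamma t$.*

*Proof sketch.* Soft evidence can simulate an arbitrary function of the count at each port. By Chinese remaindering, one count can carry all the layers. Inference can then test the linear equations of a switch together with arbitrary conditions at each port. Divide a 3-colouring instance with $\nu$ vertices among the $t$ terminals, and let the switch check that the parts agree. This needs inference only on instances of length $O(2^{C\nu/t})$. Appendix D gives the full proof. $\square$

## 6 Complexity of lifted inference

We can now bound the degree from both sides.

**Theorem 5.** *Assume ETH. For every finite set $\Phi$ of positive rational potentials of arity at most $r$, there are $\gamma,C>0$ such that every model $G$ over $\Phi$ satisfies*
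$$\gamma\cdot w(G)^{1/(r^2(r-1))}\ \le\ \deg(G)\ \le\ C\,(w(G)+1).$$
*The upper bound is unconditional.*

*Proof.* The upper bound is Theorem 1. Apply Theorems 3 and 4 with the largest admissible $t$, and use $\deg(G)\ge1$ if there is none. This gives $\deg(G)\ge\gamma\,\mathrm{rw}(A)^{1/(4(r-1))}$. Theorem 2 then gives the lower bound. $\square$

In particular, a family of models over $\Phi$ has bounded degree exactly when it has bounded lifted rank-width. Moreover, if any algorithm solves a model with degree $d$, then the dynamic program of Theorem 1 solves it with degree at most $C\,d^{\,r^2(r-1)}$. For pairwise models this is $Cd^4$.

**Comparison to propositional lower bounds.** Marx [16] shows under ETH that binary constraint satisfaction cannot be solved with exponent $o(k/\log k)$ in the treewidth $k$, on any recursively enumerable class of graphs of unbounded treewidth. That bound is closer to linear than ours, but it lets the instance choose every constraint. Adding edges then never makes the problem easier. With shared potentials it can, as Example 2 shows. Theorem 5 accounts for this effect. It also accounts for cancellations inside and between the potentials, because $w(G)$ is computed from their actual values.

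## 7 Conclusion

We showed that, under ETH, lifted rank-width determines the degree of exact inference up to a polynomial, for every model over a fixed set of positive potentials. On these models, decomposition and counting are therefore optimal up to a polynomial in the degree.

We have not closed the gap between the two bounds, even between $w^{1/4}$ and $w$ for pairwise models. The lower bound also relies on evidence that differs from object to object. Inference without evidence, potentials with zeros, and PRVs with several logvars are outside its scope.

# Appendix

This appendix contains the full proofs of Theorems 1–4.

## A Proof of Theorem 1

Fix a tree of width $w=w(G)$. A *state* of $U\subseteq V$ is a vector of free counts for its populations. Let $\mathrm{ev}(x)$ be the total evidence weight of the assignments to the objects of $U$ that have state $x$.

For each node $U$, we compute a list of states $x$ with coefficients $\mu_x$ such that, for all states $y$ of $V\setminus U$,
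$$\sum_{x\text{ listed}}\mu_x\,\mathrm{wt}(x,y)=\sum_{\text{all }x}\mathrm{ev}(x)\,\mathrm{wt}(x,y).$$
At the root, this sum is the partition function.

At a leaf, list all states. The values $\mathrm{ev}(x)$ are the coefficients of the polynomial $\prod_o\sum_a\lambda_o(a)s_a$, which can be expanded in time $O(n^C)$. At an inner node, list all pairs of listed states of the children, and multiply their coefficients. Applying the identities of the two children in turn proves the identity for the parent.

We compress each list after forming it. Call $x$ and $x'$ equivalent if $E_p(x,y)-E_p(x',y)$ is a constant polynomial in $y$ for every $p$. Then $\mathrm{wt}(x,y)/\mathrm{wt}(x',y)$ does not depend on $y$. So we may delete $x$, and add $\mu_x$ times this ratio to $\mu_{x'}$.

The class of $x$ is determined by the coefficients of the nonconstant monomials in $y$ in the polynomials $E_p(x,y)$. These are integers of absolute value $O(n^r)$. For each $p$, they are determined by those in a column basis of $M_p(U)$. Hence there are $O(n^{rw})$ classes, and no list has more than $O(n^{2rw}+n^q)$ entries. The classes are found by sorting.

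Each coefficient is a sum of polynomially many terms. Each term is an evidence weight times at most $2|V|$ ratios of values of $\mathrm{wt}$. Over a common denominator, all numbers have $O(n^C)$ bits. The total time is $O(n^{C(w+1)})$. $\square$

## B Proof of Theorem 2

The following lemma uses an argument of Flanders [8]. An inequality of the same kind for 3-tensors appears in [3].

**Lemma 1.** *Let $F$ be a multilinear map with $a$ arguments between finite-dimensional rational spaces. Suppose that fixing all arguments but one always gives a linear map of rank at most $k$. Then the values of $F$ span a space of dimension at most $k^a$.*

*Proof.* We use induction on $a$, the case $a=1$ being trivial. Fixing the last argument to $u$ gives a linear map $F_u$ on the tensor product of the other spaces. Its rank is at most $k^{a-1}$ by induction. Choose $u_0$ for which this rank $g$ is largest. Choose pure tensors $\tau_1,\dots,\tau_g$ that $F_{u_0}$ maps to a basis of its image.

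If $F_{u_0}\tau=0$, then $F_u\tau\in\operatorname{im}F_{u_0}$ for every $u$. Otherwise, for small $\eta\ne0$, the image of $F_{u_0+\eta u}$ would contain the $g+1$ independent vectors $F_{u_0+\eta u}\tau_i$ and $F_u\tau$.

So all values of $F$ lie in the sum of the $g$ spaces $\{F_u\tau_i: u\}$. Each of these has dimension at most $k$. $\square$

**From ports to populations.** Take a tree on $\Omega$ of width $k=\mathrm{rw}(A)$. For $U\subseteq V$, let $\Omega_U$ be the set of its ports. We construct a tree on $V$ with $\rho(\Omega_U)\le4k$ at every node.

Say that $Z\subseteq\Omega$ *spans* $v$ if the pairs $ab$ with $(v,a,b)\in Z$ form a connected graph on $[q]$. In that case, every row of $A$ at a port of $v$ is a linear combination of rows in $Z$, and likewise for columns. A graph or its complement is connected, so $Z$ or $\Omega\setminus Z$ spans $v$.

Assign each $v$ to an inclusion-minimal node that spans it. For a node $Z$, let $V_Z$ be the set of populations assigned to $Z$, and let $U_Z$ be the set assigned to $Z$ or its descendants. Then $Z$ spans every $v\in U_Z$. Also, $\Omega\setminus Z$ spans every $v\notin U_Z$: either the node of $v$ is disjoint from $Z$, or it properly contains $Z$ and so $Z$ does not span $v$. Hence $\rho(\Omega_{U_Z})\le\rho(Z)\le k$.

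If $Z$ is a leaf, then $|U_Z|\le1$. Otherwise let $Z_1,Z_2$ be its children, and let $Z_3=\Omega\setminus Z$. The complement of each $Z_i$ spans every $v\in V_Z$, so $A[\Omega_{V_Z},Z_i]$ has rank at most $k$. Thus $A[\Omega_{V_Z},\Omega]$ has rank at most $3k$.

Build a tree on $U_Z$ by joining the nonempty trees of the children, and then adding the members of $V_Z$ one at a time. Every new node is a singleton in $V_Z$, or is $U_Z$ minus a subset of $V_Z$. In both cases its cut has rank at most $4k$.

**From second derivatives to lifted rank.** Fix a node $U$ of the new tree, the domain sizes, and $p\in\mathcal P$. Write $E_p$ as $E(x,y)$ in the free counts of $U$ and of $V\setminus U$. At every rational point, $\partial^2E/\partial x\,\partial y$ is a submatrix of a specialization of $A[\Omega_U,\Omega\setminus\Omega_U]$. So it has rank at most $4k$.

For $a,b\ge1$, write the part of $E$ of degree $a$ in $x$ and $b$ in $y$ as $T(x,\dots,x;y,\dots,y)$. Here $T$ is multilinear and symmetric in each group of arguments. Up to a nonzero scalar, the matrix $T(\cdot,x_2,\dots,x_a;\cdot,y_2,\dots,y_b)$ is the coefficient of $\sigma_2\cdots\sigma_a\tau_2\cdots\tau_b$ in
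$$\frac{\partial^2E}{\partial x\,\partial y}\Big(\sum_i\sigma_ix_i,\ \sum_j\tau_jy_j\Big).$$
By interpolation, this coefficient is a linear combination of at most $r^r$ values of the mixed Hessian. Its rank is therefore at most $k'=4kr^r$.

Apply Lemma 1 to the $x$-arguments, with $y_2,\dots,y_b$ fixed. It shows that the map from $y_1$ to the resulting form in $x_1,\dots,x_a$ has rank at most $k'^a$. Now apply Lemma 1 to the $y$-arguments. It shows that all the forms $T(\,\cdot\,;y_1,\dots,y_b)$ span a space of dimension at most $k'^{ab}$.

This part of $E$ thus contributes at most $k'^{ab}$ to the rank of $M_p(U)$. Since $a+b\le r$, we have $ab\le r^2/4$. Summing over $a$, $b$ and $p$ proves the theorem. $\square$

## C Proof of Theorem 3

We use three published results.

**Well-linked sets** (Oum and Seymour [20]). If $\mathrm{rw}(A)>k$, there is a set $W$ of $k$ ports such that
$$\rho(Z)\ge\min\big(|W\cap Z|,\ |W\setminus Z|\big)\quad\text{for all }Z\subseteq\Omega.\tag{1}$$
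Their theorem applies because $\rho$ is symmetric and submodular, $\rho(\emptyset)=0$, and $\rho\le1$ on singletons.

**Mixed matrices** (Murota [18, Section 4.2]). Let $M_0$ be a matrix over a field, with row set $R$ and column set $R'$. Let $M_1$ be a matrix of the same shape whose nonzero entries are distinct indeterminates. Then
$$\operatorname{rank}(M_0+M_1)=\min\big\{\operatorname{rank}M_0[I,I']+|R\setminus I|+|R'\setminus I'|\ :\ M_1[I,I']=0\big\}.$$

**Noncommutative rank** (Fortin and Reutenauer [10]; Ivanyos, Qiao and Subrahmanyam [13]). Let $T_i:\mathcal X\to\mathcal Y$ be finitely many linear maps of finite-dimensional rational spaces. Then one of the following holds:

- (a) For some $e\ge1$ and rational $e\times e$ matrices $X_i$, the map $\sum_iT_i\otimes X_i$ is injective.
- (b) Some subspace $Y\subseteq\mathcal X$ has $\dim\sum_iT_iY<\dim Y$.

This is usually stated for $\dim\mathcal X=\dim\mathcal Y$. If $\mathcal X$ is larger, (b) is trivial. If it is smaller, add a summand to $\mathcal X$ together with a basis of all maps from that summand to $\mathcal Y$.

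The next lemma is the only place where we need the bound on the coefficients of $A$.

**Lemma 2.** *For every integer $b\ge1$, there is a prime $\ell\le Cb^{2r-3}$ with the following property. If a submatrix of $A$ has rank less than $b$ over $\mathbb F_\ell(\xi)$, then it has rank less than $2b$ over $\mathbb Q(\xi)$.*

*Proof.* Consider a nonzero minor of $A$ of order $k=2b$, and a monomial that occurs in it. The monomial involves at most $k(r-2)$ of the variables $h$. Set the others to zero. When the remaining variables are complex numbers of modulus one, each entry has modulus at most $Ck^{r-2}$. By Hadamard's inequality, the minor then has modulus at most $(Ck^{r-3/2})^k$. By Cauchy's estimate, the same bound holds for the coefficient of our monomial.

By Bertrand's postulate, choose a prime $\ell$ of the stated size that exceeds $(Ck^{r-3/2})^2$. Then $\ell^b$ divides no nonzero minor of order $2b$. But a $2b\times2b$ matrix whose rank modulo $\ell$ is less than $b$ has determinant divisible by $\ell^b$. This follows from its Smith normal form over the discrete valuation ring $\mathbb Z[\xi]_{(\ell)}$. $\square$

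Put $b=2t^2$ and $m=9t^2$, and take $\ell$ from Lemma 2. The number $(\ell+t^2+2)m$ is at most $Ct^{4(r-1)}$. So the hypothesis gives a set $W$ that satisfies (1) and has
$$|W|=(\ell+t^2+2)\,m .$$
Fix $S\subseteq W$ with $|S|=t$.

**Step 1: General position.** Let $z_\omega$, for $\omega\in\Omega$, be new indeterminates, and let $S'\subseteq W\setminus S$ have size $t$. We claim that
$$(A+\operatorname{diag}z)[\Omega\setminus S,\ \Omega\setminus S']$$
is nonsingular. In the formula for mixed matrices, the sets $I\subseteq\Omega\setminus S$ and $I'\subseteq\Omega\setminus S'$ must be disjoint. The set $Z=I\cup S'$ is then disjoint from $I'\cup S$. By (1),
$$t\le\rho(Z)\le\operatorname{rank}A[I,I']+|\Omega|-|I|-|I'| .$$
Hence every term in the minimum is at least $|\Omega|-t$, which proves the claim.

Multiply these determinants over all $S'$, together with $\det(A+\operatorname{diag}z)$. Fix an integer vector $z$ for which the product remains a nonzero polynomial in $\xi$. Let $\Xi$ be the set of points of a large integer grid at which this polynomial does not vanish. Write $N_\xi=A(\xi)+\operatorname{diag}z$. Then:

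- (G1) For $\xi\in\Xi$, the matrix $N_\xi$ is invertible. Every nonzero vector $y$ with $N_\xi y$ supported in $S$ has fewer than $t$ zeros in $W\setminus S$.
- (G2) The set $\Xi$ is nonempty, and every nonzero polynomial in $\xi$ of degree at most $rb$ is nonzero on at least half of $\Xi$.

Property (G2) follows from the Schwartz–Zippel lemma once the grid is large enough.

Pick $\xi_0\in\Xi$. Define $\beta_\omega\in\mathbb Q^S$ by $\beta_\omega(s)=N_{\xi_0}^{-1}[s,\omega]$, and let $H_\omega=\beta_\omega^\perp\subseteq\mathbb Q^S$. By (G1) and the symmetry of $N_{\xi_0}$,
$$\bigcap_{\omega\in S'}H_\omega=0\quad\text{for every }S'\subseteq W\setminus S\text{ of size }t.\tag{2}$$

**Step 2: The alternative.** Let $H$ be the space of $\Omega\times S$ matrices whose row $\omega$ lies in $H_\omega$ for every $\omega$. Let $\pi$ delete the rows indexed by $S$. Put
$$\mathcal X=H^{\Xi},\qquad\mathcal Y=\big(\mathbb Q^{(\Omega\setminus S)\times S}\big)^{\Xi}.$$
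Let $T_0$ apply $y\mapsto\pi A(\xi)y$ to the component $\xi$, for every $\xi\in\Xi$. For $\omega\notin S$ and $\xi,\xi'\in\Xi$, let $T_{\omega\xi\xi'}$ copy row $\omega$ of component $\xi'$ to row $\omega$ of component $\xi$, with zeros elsewhere. We apply the theorem on noncommutative rank to these maps. We show that (a) gives a switch and that (b) is impossible.

**Step 3: Case (a) gives a switch.** Injectivity is an open condition, so we may assume that $X_0$ is invertible. Multiplying by its inverse, we may assume that $X_0$ is the identity.

Use $c=e|\Xi|$ layers, with $e$ layers for each $\xi\in\Xi$. An element of $\mathcal X\otimes\mathbb Q^e$ is a family $(y^s)_{s\in S}$ of vectors in $\mathbb Q^{\Omega\times[c]}$ such that
$$\sum_{s\in S}\beta_\omega(s)\,y^s_\omega=0\quad\text{in }\mathbb Q^c,\text{ for every }\omega .$$
The injective map sends this family to $(\pi Ny^s)_s$. Here $N$ is the direct sum of the matrices $A(\xi)$ of the layers, plus a local matrix. Perturbing the local matrix makes $N$ invertible and preserves injectivity. So $N$ is a network.

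Regard $\mathbb Q^{S\times[c]}$ as a subspace of $\mathbb Q^{\Omega\times[c]}$. The map
$$(a^s)_{s\in S}\ \longmapsto\ \Big(\sum_s\beta_\omega(s)\,(N^{-1}a^s)_\omega\Big)_{\omega\in\Omega},\qquad a^s\in\mathbb Q^{S\times[c]},$$
is injective. Indeed, for an element of its kernel, the family $y^s=N^{-1}a^s$ lies in $\mathcal X\otimes\mathbb Q^e$ and has $\pi Ny^s=0$.

Its transpose is therefore onto. So for every $B$ and every $l\in[c]$, there are vectors $d_{\omega,l}\in\mathbb Q^c$ such that
$$\sum_\omega\beta_\omega(s)\,\big\langle d_{\omega,l},\,(N^{-1}a)_\omega\big\rangle=(Ba)_{s,l}\quad\text{for all }s\in S,\ a\in\mathbb Q^{S\times[c]}.$$
Let $D$ be the local matrix whose block at $\omega$ has rows $d_{\omega,l}$. Let $N'$ be the direct sum of $c$ copies of $N_{\xi_0}$. The left side above is $(N'^{-1}DN^{-1}a)_{s,l}$. Hence $(S,N,N')$ is a $t$-switch.

**Step 4: Case (b) gives an almost invariant subspace.** Let $\Lambda_\omega\subseteq H_\omega$ be the span of row $\omega$ of all components of all elements of $Y$. Let $\Lambda$ be the space of matrices whose row $\omega$ lies in $\Lambda_\omega$ for every $\omega$. Then $Y\subseteq\Lambda^\Xi$, and the spaces $T_{\omega\xi\xi'}Y$ together span $(\pi\Lambda)^\Xi$. So (b) says that
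$$\dim\big(T_0Y+(\pi\Lambda)^\Xi\big)<\dim Y .$$
Enlarging $Y$ to $\Lambda^\Xi$ raises the left side by no more than the right side, so the inequality persists.

Let $Q(\xi)$ be the map $y\mapsto\pi A(\xi)y$ from $\Lambda$ to the quotient $\mathbb Q^{(\Omega\setminus S)\times S}/\pi\Lambda$. The inequality becomes
$$\frac1{|\Xi|}\sum_{\xi\in\Xi}\operatorname{rank}Q(\xi)\ <\ \dim\Lambda-\dim\pi\Lambda\ \le\ t^2 .\tag{3}$$

This has two consequences. First,
$$Q\text{ has rank less than }b\text{ over }\mathbb Q(\xi).\tag{4}$$
Otherwise, by (G2), some minor of order $b=2t^2$ would be nonzero on at least half of $\Xi$, contrary to (3).

Second, some $\xi\in\Xi$ has $\operatorname{rank}Q(\xi)+\dim\pi\Lambda<\dim\Lambda$. The matrix $\operatorname{diag}z$ maps $\Lambda$ into itself. So $\pi N_\xi$ maps $\Lambda$ into a space of smaller dimension, and kills some nonzero $y\in\Lambda$. Applying (G1) to a nonzero column of $y$ gives
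$$\Lambda_\omega=0\ \text{ for fewer than }t\text{ ports }\omega\in W\setminus S.\tag{5}$$

**Step 5: Scalar labels.** Let $\Omega_k$ be the set of ports $\omega\notin S$ with $\dim\Lambda_\omega=k$. Choose a generic rational basis $e_1,\dots,e_t$ of $\mathbb Q^S$, so that every $\Lambda_\omega$ projects isomorphically onto the first $\dim\Lambda_\omega$ coordinates. For $\omega\in\Omega_k$, the space $\Lambda_\omega$ then has a basis
$$f_{\omega,i}=e_i+\sum_{j>k}F_\omega[i,j]\,e_j\qquad(i\le k),$$
and the quotient by $\Lambda_\omega$ has coordinates
$$\psi_{\omega,j}(y)=y_j-\sum_{i\le k}y_iF_\omega[i,j]\qquad(j>k).$$
In these bases, the entries of $Q$ are $A_{\omega'\omega}\,\psi_{\omega',j}(f_{\omega,i})$.

If $\dim\Lambda_{\omega'}<k\le\dim\Lambda_\omega$, then $\psi_{\omega',k}(f_{\omega,k})=1$. So the part of $A$ between the levels below $k$ and the levels from $k$ upward is a submatrix of $Q$. Use this for $k$ and for $k+1$, together with (4) and the symmetry of $A$. Adding the columns in $S$ gives
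$$\rho(\Omega_k)<2b+t<m.\tag{6}$$

By (5), some $k\ge1$ has $|W\cap\Omega_k|\ge(|W|-2t)/t\ge m$. Fix this $k$, and put $W'=W\cap\Omega_k$. By (1) and (6), fewer than $m$ elements of $W$ lie outside $\Omega_k$. Hence
$$|W'|>(\ell+t^2+1)\,m .$$

Suppose that every function $\omega\mapsto F_\omega[i,j]$ is constant on more than $|W'|-m$ elements of $W'$. There are at most $t^2$ such functions. So at least $|W'|-t^2m\ge t$ ports of $W'$ have the same nonzero space $\Lambda_\omega$. Since $\Lambda_\omega\subseteq H_\omega$, this contradicts (2).

We can therefore choose $i,j$ such that the label $\alpha_\omega=F_\omega[i,j]$ takes each value at most $|W'|-m$ times on $W'$. For $\omega,\omega'\in\Omega_k$, we have $\psi_{\omega',j}(f_{\omega,i})=\alpha_\omega-\alpha_{\omega'}$. So by (4),
$$\big(A_{\omega'\omega}\,(\alpha_\omega-\alpha_{\omega'})\big)_{\omega',\omega\in\Omega_k}\ \text{ has rank less than }b.\tag{7}$$

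**Step 6: A small cut.** A *ball* is a set $\{\alpha\in\mathbb Q:\operatorname{ord}_\ell(\alpha-\alpha_0)\ge g\}$ with $\alpha_0\in\mathbb Q$ and $g\in\mathbb Z$. It splits into $\ell$ balls with parameter $g+1$. Its *load* is the number of ports in $W'$ whose label it contains.

A large enough ball has load $|W'|$, and all small enough balls have load at most $|W'|-m$. So there is a ball of load more than $|W'|-m$ whose $\ell$ parts all have load at most $|W'|-m$. Since $|W'|-m>\ell m$, one of the parts has load at least $m$. Let $\alpha_0$ be a centre of this part, and let $Z$ be the set of ports in $\Omega_k$ whose label lies in it. By (1), $\rho(Z)\ge m$.

In (7), keep the columns $\omega\in Z$ and the rows $\omega'\in\Omega_k\setminus Z$. Divide row $\omega'$ by $\alpha_0-\alpha_{\omega'}$. The entries become
$$A_{\omega'\omega}\Big(1+\frac{\alpha_\omega-\alpha_0}{\alpha_0-\alpha_{\omega'}}\Big).$$
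The fraction has positive $\ell$-adic order, so this matrix is congruent to $A[\Omega_k\setminus Z,Z]$ modulo $\ell$. Reduction does not increase rank. Hence $A[\Omega_k\setminus Z,Z]$ has rank less than $b$ over $\mathbb F_\ell(\xi)$. By Lemma 2, it has rank less than $2b$ over $\mathbb Q(\xi)$. Together with (6), this gives
$$\rho(Z)<4b+t\le9t^2=m,$$
a contradiction. So case (b) does not occur. $\square$

## D Proof of Theorem 4

Fix $G$, and suppose its partition function can be computed in time $O(n^d)$ with $d\ge1$. We first obtain arbitrary functions of counts, then the distribution of the exponents $E_p$, and then linear equations.

**Lemma 3.** *Let $K\ge1$ be an integer, and let $h^0$ be an integer vector with entries in $[qK,(q+1)K]$. For each port, let $f_\omega:\{0,\dots,K-1\}\to\mathbb Z$ have values of $O(K)$ bits. Then*
$$\sum_y\ \mathrm{wt}(h^0+Jy)\prod_\omega f_\omega(y_\omega)\tag{8}$$
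*can be computed in time $O(K^{Cd})$.*

*Proof.* For each port $\omega=(v,a,b)$, put $K$ objects into population $v$. Give the $i$-th of them evidence $1$ on state $a$, evidence $\mu_{\omega,i}>0$ on state $b$, and $0$ elsewhere. Add objects whose state is fixed by evidence, so that the counts are $h^0$ when all port objects are in their states $b$. This is possible because the entries of $h^0$ are at least $qK$. The partition function of this instance has the form (8), with $0\le y_\omega\le K$, and with $f_\omega(y)$ replaced by the coefficient of $s^y$ in $\prod_i(s+\mu_{\omega,i})$.

Identify $f_\omega$ with the polynomial $\sum_yf_\omega(y)s^y$, and let $g(s)=\prod_{i=1}^K(s+i)$. At the points $-\tfrac12,-\tfrac32,\dots,-K-\tfrac12$, the polynomial $g$ alternates in sign and has modulus at least $1/4$. Choose a rational $\eta>0$ of $O(K^2)$ bits such that $|\eta f_\omega|<1/4$ at these points. Then $g+\eta f_\omega$ is monic and has a root between each two consecutive points. So both $g$ and $g+\eta f_\omega$ have the form $\prod_i(s+\mu_i)$ with positive real $\mu_i$.

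Substitute $f_\omega=\eta^{-1}\big((g+\eta f_\omega)-g\big)$ into (8), and expand. This writes (8) as a linear combination of $2^{|\Omega|}$ partition functions with real evidence. Approximate the roots by bisection. The sum (8) has a known denominator of $O(K^C)$ bits. Near the roots, the derivatives of the linear combination with respect to them are at most $2^{O(K^C)}$. So $O(K^C)$ bits of precision suffice to recover (8) by rounding, and each instance has length $O(K^C)$. $\square$

**Lemma 4.** *Let $K$ and $h^0$ be as in Lemma 3. Suppose each port has a list of at most $K$ items, each carrying two labels $y_\omega,g_\omega\in\{0,\dots,K-1\}$. In time $O(K^{Cd})$, we can count the choices of one item per port that give each value of*
$$\Big(\big(E_p(h^0+Jy)\big)_{p\in\mathcal P},\ \sum_\omega g_\omega\Big).$$

*Proof.* We may assume that $K$ is large. Fix a prime $p_0\notin\mathcal P$. We use Baker's theorem [1] in this form: for integers $k_p$, not all zero and of modulus at most $R\ge2$,
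$$\Big|\sum_{p\in\mathcal P\cup\{p_0\}}k_p\log p\Big|\ge R^{-C}.$$

Let $L$ be a positive integer. Apply Lemma 3 with $LK$ and $Lh^0$, letting each item contribute $p_0^{Lg_\omega}$ to $f_\omega(Ly_\omega)$. Write $E_{p,i}$ for the homogeneous part of $E_p$ of degree $i$. We obtain the sum, over all choices of items, of
$$\exp\Big(L\log p_0\sum_\omega g_\omega+\sum_{i=1}^rL^i\sum_pE_{p,i}(h^0+Jy)\log p\Big).$$
This rational number depends only on the *profile* of the choice, by which we mean the integers $E_{p,i}(h^0+Jy)$ and $\sum_\omega g_\omega$. These have modulus $O(K^r)$, so there are $O(K^C)$ candidate profiles.

For two different candidates, consider the highest power of $L$ at which their data differ. By Baker's theorem, the two coefficients of this power differ by at least $K^{-C}$. The coefficients of lower powers differ by $O(K^r)$. Take $L$ to be a sufficiently high power of $K$, with an exponent that does not depend on $G$. The two values then differ by a factor of at least $e^K$.

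There are at most $K^{|\Omega|}<e^K$ choices. So we can process the candidates in decreasing order of value, and read each multiplicity by division with remainder. The multiplicities of the profiles give the required counts. $\square$

**Lemma 5.** *Fix integer points $\xi_1,\dots,\xi_e$. Suppose each port has a list of tuples $(y_{\omega,l},u_{\omega,l})_{l\le e}\in\{-M,\dots,M\}^{2e}$. In time $O(M^{Ced})$, we can decide whether some choice of one tuple per port satisfies $A(\xi_l)y_l=u_l$ for all $l$. The hidden factor may depend on the points $\xi_l$.*

*Proof.* Choose a prime $\ell=O(M)$ larger than $2M$ and than the modulus of every possible entry of $A(\xi_l)y_l-u_l$. For test vectors $x_l\in\{0,\dots,\ell-1\}^\Omega$, put
$$\Psi=\sum_lx_l^{\mathsf T}\big(A(\xi_l)y_l-u_l\big)\bmod\ell .$$
For a solution, $\Psi$ is always $0$. For any other choice of tuples, $\Psi$ is uniformly distributed as the test vectors vary. So a solution exists exactly when $\Psi=0$ occurs more often than $\Psi=1$.

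We compute these frequencies with Lemma 4. An item at $\omega$ is a listed tuple together with the numbers $x_{\omega,1},\dots,x_{\omega,e}$. Its second label is $g_\omega=\sum_lx_{\omega,l}u_{\omega,l}\bmod\ell$.

Write $\xi_l=(h^l,\theta^l)$. Then $x_l^{\mathsf T}A(\xi_l)y_l$ is the coefficient of $\sigma\tau$ in $\sum_p\theta^l_pE_p\big(h^l+J(\sigma x_l+\tau y_l)\big)$. By interpolation, it is determined by the integers
$$E_p\big(h^l+J(\sigma x_l+\tau y_l)\big),\qquad\sigma,\tau\in\{0,\dots,r\}.\tag{9}$$
For each triple $(l,\sigma,\tau)$, choose a different prime of size $O(M^r)$ that exceeds both $\ell$ and twice the largest possible modulus of (9). Let $K=O(M^{r(r+1)^2e})$ be the product of these primes. Each port has at most $\ell^{3e}\le K$ items.

Use the Chinese remainder theorem to choose the first label $\hat y_\omega\in\{0,\dots,K-1\}$ of each item, and a vector $h^0$ with entries in $[qK,(q+1)K]$. Modulo the prime of $(l,\sigma,\tau)$, we require
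$$\hat y_\omega\equiv\sigma x_{\omega,l}+\tau y_{\omega,l},\qquad h^0\equiv h^l .$$
The residues of $E_p(h^0+J\hat y)$ now determine all the integers (9). Together with $\sum_\omega g_\omega$, they determine $\Psi$. Lemma 4 therefore gives the distribution of $\Psi$ in time $O(K^{Cd})$. $\square$

**The reduction.** Let $(S,N,N')$ be a $t$-switch with $c\ge2t$ layers. Let $L$ and $L'$ be the local parts of $N$ and $N'$. For each of the finitely many permutation matrices $B$ on $S\times[c]$, fix a local matrix $D$ that realizes it. Let $\Delta$ be a common denominator of $N^{-1}$ and all the resulting matrices $N'^{-1}DN^{-1}$. All these data are fixed together with $G$.

Take a graph with $\nu$ vertices and maximum degree four. Split its vertices into $t$ parts of size at most $\nu'=\lceil\nu/t\rceil$, one for each terminal $s\in S$. A *word* is a nonnegative integer of $g=\lceil32\nu'/c\rceil$ bits.

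Consider a proper 3-colouring of the subgraph formed by part $s$ and the edges that meet it. For each other part $s'$, record the colours of both ends of every edge between the two parts, in a fixed order, using four bits per edge. Start a new word for each $s'$. This takes at most $16\nu'/g+t\le c$ words. Pad with zeros to obtain a vector $a_s$ of $c$ words. Let $\mathcal A_s$ be the set of all vectors obtained in this way. It can be listed by trying at most $3^{5\nu'}$ colourings.

Let $B$ exchange the words that $s$ holds for $s'$ with those that $s'$ holds for $s$, and fix the padding. The graph is 3-colourable exactly when some $a\in\prod_s\mathcal A_s$ satisfies $Ba=a$.

At port $\omega$, list all integer tuples $(y_\omega,u_\omega,y'_\omega,u'_\omega)\in\{-M,\dots,M\}^{4c}$ that satisfy $u'_\omega+L'_\omega y'_\omega=D_\omega y_\omega$ and
$$\begin{cases}u_\omega+L_\omega y_\omega=0&\text{if }\omega\notin S,\\ u_\omega+L_\omega y_\omega=y'_\omega\in\Delta\,\mathcal A_\omega&\text{if }\omega\in S.\end{cases}$$
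Apply Lemma 5 to the $e=2c$ layers of $N$ and $N'$. Its equations, together with the lists, say that for some $a\in\prod_s\mathcal A_s$,
$$Ny=\Delta a,\qquad N'y'=Dy,\qquad y'=\Delta a\ \text{ on }S\times[c].$$
By the switch property, these imply $Ba=a$. Conversely, if $Ba=a$, they have an integer solution with entries $O(2^g)$. So we can take $M=O(2^g)$.

Since $cg\le32\nu'+c$, we can build the lists and decide 3-colourability in time $O(2^{Cd\nu/t})$. ETH gives $Cd/t\ge\varepsilon$, that is, $d\ge\gamma t$. $\square$
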